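# Learning with a Sketched Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained with the Wasserstein loss has one output for each of $K$ labels, even when no example carries more than $s$ of them. We show that $(s/\epsilon)^{O(1/\epsilon^2)}$ outputs, times a polylogarithm of $K$ and the aspect ratio, suffice to come within a factor $1+\epsilon$ of the Bayes risk with a convex loss. This holds for Euclidean, $\ell_1$ and tree metrics on the labels, in any dimension. The main tool is a Johnson–Lindenstrauss lemma for the Wasserstein loss: one linear map determines, within $1+\epsilon$, the loss of every prediction against every sparse target. We prove that the exponent $\epsilon^{-2+o(1)}$ is optimal for linear maps, and that over $\ell_q$ such compression is possible exactly when $q\le2$. Finally, every convex loss, however designed, needs an exponent that grows polynomially in $1/\epsilon$.

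## 1 Introduction

We study the prediction of a probability measure over a large set of labels that carries a metric. Frogner, Zhang, Mobahi, Araya-Polo and Poggio [1] proposed scoring such a prediction by the cost of transporting it to the ground truth. Their models have one output per label, and the number $K$ of labels multiplies the complexity term of their generalization bound. Yet their tagging problem has much more structure. Distances between tags are Euclidean distances between word vectors, and an image has only a handful of tags.

It is natural to hope that this structure can stand in for the $K$ outputs. With one tag per image and squared Euclidean cost it can, because the loss of a prediction then depends only on its mean and its mean squared norm. With several tags these statistics do not suffice. The loss depends on how the predicted mass splits among the tags, and the tags are unknown when the prediction is made. Reducing the dimension of the word vectors does not by itself help, since it leaves $K$ labels.

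In this paper we ask how many outputs are needed when each target has at most $s$ tags. Our contributions are the following.

1. For every ground metric of negative type, we construct a linear map that preserves the Wasserstein loss within $1+\epsilon$, simultaneously for all predictions and all $s$-tag targets. Up to logarithms it has $(s/\epsilon)^{O(1/\epsilon^2)}$ rows (Theorem 4.1).
2. We show that $s^{\epsilon^{-2+o(1)}}$ rows are necessary, already for Euclidean metrics (Theorem 4.2). Over $\ell_q$ with $q>2$, no comparable map exists for any constant approximation factor (Theorem 4.3).
3. The map gives a convex loss whose minimizers are within $1+\epsilon$ of the Bayes risk (Theorem 5.1). Any convex loss with this property needs $s^{\epsilon^{-2/3+o(1)}}$ outputs in the worst case (Theorem 5.2). In particular, $\mathrm{poly}(s,1/\epsilon,\log K)$ outputs do not suffice.

## 2 Related work

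Hsu et al. [2] reduce multi-label learning to a few regressions by compressed sensing. They use no ground metric and need the conditional mean of the target to be nearly sparse. We make no assumption on that mean. The least dimension of a consistent convex loss is studied in [3, 4]. Low-dimensional losses with approximate guarantees are known for classification [5] and for the Jaccard measure [6].

The closest work is that of Indyk and Price [7] on sparse recovery under the earth mover's distance. On a planar grid, they obtain a constant-factor guarantee for all inputs from $O(s\log K\log(K/s))$ linear measurements. Grid hierarchies of this kind, used earlier in [8], have a cost exponential in the dimension. Randomized sketches that succeed on each fixed input appear in [9, 10], whereas our guarantee holds for all predictions at once. Compressive clustering [11] is uniform and works in high dimension, but it assumes separated centers and incurs a bias term. Coresets for capacitated clustering have size $\mathrm{poly}(s/\epsilon)$ [12], but they depend nonlinearly on the measure. Theorem 4.2 shows that linearity has an exponential price.

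Our proofs borrow several ideas. The upper bound combines the hierarchies of [7, 8] with projection to $O(\epsilon^{-2}\log(s/\epsilon))$ dimensions, as in [13], and coarse random rounding, as in [14]. Theorem 4.2 rests on Sherstov's theorem on the approximate degree of DNF formulas [15] and on his pattern matrix method [16]. The instance in Theorem 4.3 adapts the usual obstruction to sketching $\ell_q$ [17]. Theorem 5.2 uses the subgradient argument of [3, 4], the realization of quotient metrics by transport [18], and an encoding of inner products in the spirit of [19].

## 3 Learning with a sketched Wasserstein loss

### 3.1 Problem setup and notation

Let $(\mathcal K,d)$ be a metric space of $K\ge3$ labels, scaled to have diameter at most $1$. Its smallest nonzero distance is $1/\Phi$. The metric has *negative type* if $\sqrt d$ embeds isometrically in a Euclidean space. Examples are tree metrics and all finite subsets of $\ell_q$ for $1\le q\le2$ [20].

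Predictions lie in the simplex $\Delta$ of probability measures on $\mathcal K$. Targets lie in the set $\Delta_s$ of measures with at most $s$ atoms, with arbitrary weights. Fix $p\ge1$. The Wasserstein loss of [1] is
$$
W(h,y)=W_p^p(h,y)=\min_{T\in\Pi(h,y)}\sum_{z,c}T(z,c)\,d(z,c)^p ,
$$
where $\Pi(h,y)$ is the set of couplings. For a random example $(x,y)$, a predictor $h$ has risk $R(h)=\mathbb E\,W(h(x),y)$. The Bayes risk $R^*$ is the infimum over all measurable $\Delta$-valued predictors. Constants $c,C>0$ may depend on $p$ and may change between occurrences.

### 3.2 Sketches and convex surrogates

**Definition 3.1 (Sketch).** A matrix $A\in\mathbb R^{m\times K}$ is an *$(s,\alpha)$-sketch* if, for all $h,h'\in\Delta$ and $y\in\Delta_s$,
$$
Ah=Ah'\quad\Longrightarrow\quad W(h',y)\le\alpha\,W(h,y).
$$

**Definition 3.2 (Calibrated surrogate).** A *convex surrogate of dimension $m$* consists of a loss $L:\mathbb R^m\times\Delta_s\to[0,\infty)$, convex in its first argument, and a decoder $\psi:\mathbb R^m\to\Delta$. It is *$\alpha$-calibrated* if, for every finitely supported law of $y$ and every sequence $(u_t)$,
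$$
\mathbb E L(u_t,y)\to\inf_u\mathbb E L(u,y)
\quad\Longrightarrow\quad
\limsup_t\mathbb E\,W(\psi(u_t),y)\le\alpha\min_{h\in\Delta}\mathbb E\,W(h,y).
$$

The second definition places no restriction on the decoder or on how $L$ depends on $y$.

## 4 Efficient compression via random grids

**Algorithm 1: Sketch of the label set.** The parameters are set in Appendix A.

1. Place the labels in a Euclidean space so that $d(z,z')=|z-z'|^2$.
2. Give each label $z$ an independent random sign vector $e_z$, scaled to unit length.
3. Draw maps $F_i(z)=G_iz+t_i\in\mathbb R^k$ for $i=1,\dots,J$, with $G_i$ standard Gaussian and $t_i$ a uniform shift.
4. For each $i$ and each dyadic side length $r$, let block $(i,r)$ of column $z$ be $e_{z'}$. Here $z'$ is the first label for which $F_i(z')$ and $F_i(z)$ lie in the same dyadic cube of side $r$.
5. Stack the blocks and scale the columns to unit length.

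### 4.1 Preserving the loss

**Theorem 4.1.** *Let $d$ have negative type, $s\ge1$ and $0<\epsilon<1/2$. With probability at least $1/2$, Algorithm 1 returns a matrix $A\in\mathbb R^{m\times K}$ such that*
$$
W(h',y)\le(1+\epsilon)\,W(h,y)+\Gamma\,\|Ah-Ah'\|_2
\tag{1}
$$
*for all $h,h'\in\Delta$ and $y\in\Delta_s$, where*
$$
m,\ \Gamma\ \le\ (s/\epsilon)^{C/\epsilon^2}\log^C(K\Phi).
$$

Thus $A$ is an $(s,1+\epsilon)$-sketch, and it tolerates errors in $Ah$. The predictions need not be sparse, and the tags need not be separated.

A single map $F_i$ has too few dimensions to preserve the metric on $\mathcal K$. However, once $h$, $h'$ and $y$ are given, one of the maps preserves the distances from most of the mass to the $s$ tags. Only a few cubes of each size lie near those tags, and the sketch recovers their masses.

### 4.2 Optimality of the exponent

**Theorem 4.2.** *For every $\delta>0$ there is $C_\delta$ with the following property. For $\epsilon<1/C_\delta$ and $s\ge\epsilon^{-C_\delta}$, there is a Euclidean label set with $\log(K\Phi)\le C_\delta\,\epsilon^{-2}\log s$ on which every $(s,1+\epsilon)$-sketch has*
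$$
m\ \ge\ s^{\epsilon^{-2+\delta}} .
$$

The obstruction comes from polynomial approximation. The distance to a set of tags, known to precision $\epsilon$, can evaluate a DNF formula on about $\epsilon^{-2}$ variables. Such formulas can have nearly maximal approximate degree.

### 4.3 Impact of the ground metric

Theorem 4.1 covers $\ell_q$ for $1\le q\le2$, with a power of $\log K$ that does not depend on $s$. This fails as soon as $q$ exceeds $2$.

**Theorem 4.3.** *For $2<q<\infty$ there are $c_q,s_q>0$ with the following property. For all $s\ge s_q$ and $\alpha\ge1$, there are arbitrarily large label sets in $\ell_q$, with $\Phi\le K$, on which every $(s,\alpha)$-sketch has $m\ge(\log K)^{c_q\log s}$.*

## 5 Statistical properties of the sketched loss

Take $A$ and $\Gamma$ from Theorem 4.1, and define
$$
L(u,y)=\min_{h\in\Delta}\big\{(1+\epsilon)W(h,y)+\Gamma\|u-Ah\|_2\big\},
\qquad
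\psi(u)\in\operatorname*{argmin}_{h\in\Delta}\|u-Ah\|_2 .
$$
Ties in $\psi$ are broken by least Euclidean norm. For an $\mathbb R^m$-valued model $f$, write $R_L(f)=\mathbb E L(f(x),y)$, and let $R_L^*$ be its infimum over all measurable $f$.

**Theorem 5.1.** *The pair $(L,\psi)$ is a $(1+\epsilon)$-calibrated convex surrogate of dimension $m$. For every distribution with targets in $\Delta_s$, the following hold.*

*(a) Every model $f$ satisfies $R(\psi\circ f)\le(1+\epsilon)R^*+R_L(f)-R_L^*$.*

*(b) Let $\hat f$ minimize the empirical $L$-risk on $N$ examples over a class $\mathcal F$. Suppose the coordinates of $\mathcal F$ lie in a scalar class $\mathcal H^o$ with Rademacher complexity $\mathfrak R_N(\mathcal H^o)$. Then*
$$
\mathbb E\,R(\psi\circ\hat f)\le(1+\epsilon)R^*+\Big(\inf_{\mathcal F}R_L-R_L^*\Big)+2\sqrt2\,\Gamma m\,\mathfrak R_N(\mathcal H^o).
$$

*(c) If $f$ has excess risk $\mathcal E$ for least-squares regression of $Ay$ on $x$, then $R(\psi\circ f)\le2^p(1+\epsilon)R^*+\Gamma\sqrt{\mathcal E}$.*

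Part (c) gives a constant-factor guarantee with no transport problem solved during training.

A convex surrogate need not come from a sketch, so Theorem 4.2 leaves room for a better one. The next result limits all of them.

**Theorem 5.2.** *Fix $\delta>0$. For all sufficiently small $\epsilon$ and all $s\ge s_0(\epsilon)$, there is a Euclidean label set with $\log(K\Phi)\le\epsilon^{-1}\log s$ on which every $(1+\epsilon)$-calibrated convex surrogate has dimension at least $s^{\epsilon^{-2/3+\delta}}$.*

## 6 Conclusions and future work

For ground metrics of negative type, the number of outputs needed for near-optimal learning is governed by the number of tags per example. The size of the vocabulary enters only through logarithms. For linear compression we have determined the dependence on the accuracy up to an $o(1)$ in the power of $\epsilon$.For arbitrary convex surrogates we have not determined this power, which lies between $2/3$ and $2$. The bounds are also asymptotic, and give no savings at the vocabulary size used in [1]. Finally, evaluating $L$ or $\psi$ still requires a convex program in all $K$ labels. Decoding in sublinear time would be a useful next step.

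## References

[1] C. Frogner, C. Zhang, H. Mobahi, M. Araya-Polo, T. Poggio. Learning with a Wasserstein loss. NIPS, 2015.

[2] D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. NIPS, 2009.

[3] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.

[4] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[5] J. Zhang, C. Scott. Label embedding via low-coherence matrices. arXiv:2305.19470.

[6] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

[7] P. Indyk, E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. STOC, 2011.

[8] G. Frahling, C. Sohler. Coresets in dynamic geometric data streams. STOC, 2005.

[9] A. Backurs, P. Indyk, E. Price, I. Razenshteyn, D. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to k-median sketching. SODA, 2016.

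[10] V. Braverman, G. Frahling, H. Lang, C. Sohler, L. Yang. Clustering high dimensional dynamic data streams. ICML, 2017.

[11] R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.

[12] M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

[13] K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. STOC, 2019.

[14] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.

[15] A. Sherstov. The approximate degree of DNF and CNF formulas. STOC, 2022.

[16] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[17] M. Saks, X. Sun. Space lower bounds for distance approximation in the data stream model. STOC, 2002.

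[18] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann., 2006.

[19] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.

[20] M. Deza, M. Laurent. *Geometry of Cuts and Metrics.* Springer, 1997.

[21] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

## A Random grids

We prove Theorem 4.1 with $1+6\epsilon$ in place of $1+\epsilon$, which suffices. Put $a=2p$, so that $d(z,c)^p=|z-c|^a$. Distinct labels satisfy $1/\Phi\le|z-z'|\le1$. Set
$$
\theta=c\epsilon,\qquad \eta=c\epsilon^a,\qquad \delta=\frac{\eta^2}{3s^2},\qquad
k=\lceil C\theta^{-2}\log(1/\delta)\rceil,\qquad B=23^ks .
$$
Let $r_{\min}$ be the largest power of two that is at most $1/(20\Phi)$. Let $r_{\max}$ be the smallest that is at least $100kK$. The powers of two in $[r_{\min},r_{\max}]$ are the *levels*, and there are $\Lambda=O(\log(kK\Phi))$ of them.

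The shifts $t_i$ are uniform on $[0,r_{\max})^k$. We take $J=\lceil C\delta^{-1}\log^a(K\Lambda)\rceil$, and give the vectors $e_z$ dimension $m_0=\lceil C(B/\eta)^2\log K\rceil$. The matrix $A$ is the stack of the blocks $A_{i,r}$, divided by $\sqrt{J\Lambda}$. Its height $m=J\Lambda m_0$ satisfies the stated bound.

On $\mathbb R^k$ use the norm $\|w\|=|w|/\sqrt k$, in which a cube of side $r$ has diameter $r$. A ball of radius $5.5r$ has volume at most $(5.5r\sqrt{2\pi e})^k\le(23r)^k$. Hence at most $B$ dyadic cubes of side $r$ have their center within $5r$ of a given set of $s$ points.

For a map $F(z)=Gz+t$, let $w_r(z)$ be the center of the dyadic cube of side $r$ containing $F(z)$. Put $w_0(z)=F(z)$. Call $F$ *accurate at $(z,c,r)$* if
$$
\Big|\,\|w_r(z)-F(c)\|^2-\tfrac{r^2}{12}-|z-c|^2\Big|\le\theta\,\big(|z-c|^2+r^2\big).
$$
Call it *rooted* if $F(\mathcal K)$ lies in one dyadic cube of side $r_{\max}$.

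**Lemma A.1.** *With probability at least $1/2$, all of the following hold.*

*(i) For all labels $z,c$ and every $r$ that is $0$ or a level, at most $\delta J$ maps are inaccurate at $(z,c,r)$.*

*(ii) At least $0.9J$ maps are rooted.*

*(iii) $J^{-1}\sum_i\|F_i(z)-F_i(c)\|^{2a}\le C|z-c|^{2a}$ for all $z,c$.*

*(iv) $|\langle e_z,e_{z'}\rangle|\le\eta/B$ for all $z\ne z'$.*

*Proof.* The vector $w_r(z)-F(z)$ is uniform on $[-r/2,r/2]^k$ and independent of $G$. So the coordinates of $w_r(z)-F(c)$ are independent, with second moment $|z-c|^2+r^2/12$ and sub-Gaussian parameter $O(|z-c|+r)$. By Bernstein's inequality, accuracy fails with probability at most $2e^{-c\theta^2k}\le\delta/2$. Chernoff's bound and a union bound give (i).

A given coordinate separates two labels at level $r_{\max}$ with probability at most $1/r_{\max}$. Hence a map is rooted with probability at least $0.99$, and (ii) follows.

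For a unit vector $v$, the quantity $(\sum_i\|G_iv\|^{2a})^{1/(2a)}$ is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $CJ^{1/(2a)}$. By Gaussian concentration, it exceeds its mean by at most $C\sqrt{\log K}\le CJ^{1/(2a)}$, simultaneously for all directions between labels. This is (iii). Hoeffding's inequality gives (iv). With suitable constants, each of the four statements fails with probability at most $1/8$. ∎

Assume from now on that these statements hold. Fix a nonempty $S\subset\mathcal K$ with $|S|\le s$. Let $\pi z$ be a point of $S$ nearest to $z$, and put
$$
D(z)=|z-\pi z|,\qquad
\mathrm{err}(z,z')=\max_{c\in S}\big(|z'-c|^a-(1+\epsilon)|z-c|^a\big)_+ .
$$
Since $(u+v)^a\le(1+\epsilon)u^a+C\epsilon^{1-a}v^a$ for $u,v\ge0$, we have
$$
\mathrm{err}(z,z')\le C\epsilon^{1-a}|z-z'|^a .
\tag{2}
$$

**Lemma A.2.** *Any $h,h'\in\Delta$ have a coupling $(Z,Z')$ such that*
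$$
\mathbb E\,\mathrm{err}(Z,Z')\le\epsilon\,\langle h+h',D^a\rangle+\Gamma_0\|Ah-Ah'\|_2,
\qquad \Gamma_0=C\epsilon^{1-a}B\Lambda\sqrt{J\Lambda}.
$$

*Proof.* **Choosing a map.** Call $F$ *admissible* if it is rooted and accurate at $(c,c',0)$ for all $c,c'\in S$. By (i) and (ii), at least half of the maps are admissible.

Call a label $z$ *good* for $F$ if $z\in S$, or if $F$ is accurate at $(z,c,r)$ whenever $c\in S$ and $r$ is $0$ or a level in $[D(z)/10,2D(z)]$. Otherwise call it *bad*. There are at most $6s$ conditions, so each label is bad for at most a fraction $2\eta^2$ of the maps. Put
$$
V(z)=D(z)+\|F(z)-F(\pi z)\|,\qquad \beta(z)=V(z)\,\mathbf 1\{z\text{ is bad}\}.
$$
By (iii) and Cauchy–Schwarz, the average of $\eta V(z)^a+\beta(z)^a$ over the maps is at most $C\eta D(z)^a$. We may therefore fix an admissible $F=F_i$ with
$$
\langle h+h',\ \eta V^a+\beta^a\rangle\le C\eta\,\langle h+h',D^a\rangle .
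\tag{3}
$$
Let $\rho(z)=\min_{c\in S}\|F(z)-F(c)\|$. Always $\rho\le V$. For good labels, $D/2\le\rho\le2D$ and $V\le3D\le6\rho$.

**A tree of cubes.** Start from the cube of side $r_{\max}$ that contains $F(\mathcal K)$. Recursively split a cube of side $r$ into its dyadic children if $r>r_{\min}$ and its center is within $2r$ of $F(S)$.

If $F(z)$ lies in a cube of this tree of side $r$, then $\rho(z)\le5r$, because the cube is the root or its parent was split. For good $z$ this gives $V(z)\le30r$. Admissibility gives $|\pi z-\pi z'|\le2\|F(\pi z)-F(\pi z')\|$. Hence, if $F(z)$ and $F(z')$ share a tree cube of side $r$,
$$
|z-z'|\le2V(z)+2V(z')+2r\le122r+2\beta(z)+2\beta(z').
\tag{4}
$$

**Pairs in one leaf.** Suppose that $F(z)$ and $F(z')$ share a leaf of side $r$ and center $w$. We claim that
$$
\mathrm{err}(z,z')\le C\epsilon^{1-a}\big(\beta(z)^a+\beta(z')^a\big).
\tag{5}
$$

Suppose first that one label is bad, say $z$. Then $z\notin S$. Either $r=r_{\min}\le D(z)$, or $w$ is farther than $2r$ from $F(S)$ and $\rho(z)>1.5r$. In both cases $r\le\beta(z)$, so (2) and (4) give (5).

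Suppose next that both labels are good and $w$ is within $2r$ of $F(S)$. Then $r=r_{\min}$, and $D(z),D(z')\le5r_{\min}<1/\Phi$, so both labels are in $S$. Admissibility gives $|z-z'|\le2r_{\min}$, and thus $z=z'$.

In the remaining case both labels are good and satisfy $1.5r<\rho\le5r$. Hence $D/10\le r\le2D$ for both. By accuracy, for each $c\in S$ the single number $\|w-F(c)\|^2-r^2/12$ is within a factor $1\pm5\theta$ of both $|z-c|^2$ and $|z'-c|^2$. So $\mathrm{err}(z,z')=0$ when $\theta$ is a small enough multiple of $\epsilon$. This proves (5).

**The coupling.** Match as much of $h$ and $h'$ as possible within each leaf, then within each parent, and continue up to the root. For a cube $Q$ of side $r$, put $\zeta_r(Q)=(h-h')(F^{-1}Q)$. The mass left unmatched after processing a tree cube $Q$ is $|\zeta_r(Q)|$.

Let $H_r$ be the set of cubes of side $r$ whose center is within $5r$ of $F(S)$. It has at most $B$ members and contains every tree cube of side $r$. The mass matched at internal cubes of side $2r$ is therefore at most $b_r=\sum_{Q\in H_r}|\zeta_r(Q)|$. By (2), (4), (5) and $|z-z'|\le1$,
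$$
\mathbb E\,\mathrm{err}\le C\epsilon^{1-a}\Big(\langle h+h',\beta^a\rangle+\sum_r\min(r,1)^a\,b_r\Big).
\tag{6}
$$

Take the inner product of $A_{i,r}(h-h')$ with the vector assigned to a nonempty cube $Q$. By (iv),
$$
|\zeta_r(Q)|\le\|A_{i,r}(h-h')\|_2+(\eta/B)\|\zeta_r\|_1 .
$$
Labels mapped outside the cubes of $H_r$ have $V>r$, so $\|\zeta_r\|_1\le b_r+(h+h')\{V>r\}$. Summing over $H_r$ and using $\eta\le1/2$ gives
$$
b_r\le2B\sqrt{J\Lambda}\,\|Ah-Ah'\|_2+2\eta\,(h+h')\{V>r\}.
$$
Insert this in (6), use $\sum_{r<V}r^a\le2V^a$, and apply (3). The coefficient of $\langle h+h',D^a\rangle$ is $C\epsilon^{1-a}\eta$, which is at most $\epsilon$ by the choice of $\eta$. ∎

*Proof of Theorem 4.1.* Let $S=\operatorname{supp}y$. Glue the coupling of Lemma A.2, along $Z$, to an optimal plan from $h$ to $y$. The result is a plan from $h'$ to $y$ of cost at most $(1+\epsilon)W(h,y)+\mathbb E\,\mathrm{err}$. Also $\langle h,D^a\rangle\le W(h,y)$, and likewise for $h'$. Therefore
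$$
(1-\epsilon)W(h',y)\le(1+2\epsilon)W(h,y)+\Gamma_0\|Ah-Ah'\|_2 .
$$
Divide by $1-\epsilon$. ∎

## B Statistical learning bounds

*Proof of Theorem 5.1.* The function $L(\cdot,y)$ is a partial minimum of a jointly convex function, so it is convex. It is also $\Gamma$-Lipschitz.

The point $A\psi(u)$ is the projection of $u$ onto the convex set $A\Delta$. Hence $\|A\psi(u)-Ah\|_2\le\|u-Ah\|_2$ for every $h\in\Delta$. Together with (1) and the definition of $L$, this gives
$$
W(\psi(u),y)\le L(u,y),\qquad L(Ah,y)\le(1+\epsilon)W(h,y).
$$
Calibration and (a) follow.

For (b), symmetrization bounds $\mathbb E R_L(\hat f)-\inf_{\mathcal F}R_L$ by twice the Rademacher complexity of the loss class. Maurer's inequality [21] states that for $\Gamma$-Lipschitz maps $\ell_i:\mathbb R^m\to\mathbb R$ and independent uniform signs,
$$
\mathbb E\sup_f\sum_i\sigma_i\ell_i(f(x_i))\le\sqrt2\,\Gamma\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).
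$$
So the complexity of the loss class is at most $\sqrt2\,\Gamma m\,\mathfrak R_N(\mathcal H^o)$. Now apply (a).

For (c), put $\bar y(x)=\mathbb E[y\mid x]$, so that $\mathcal E=\mathbb E\|f-A\bar y\|_2^2$. By (1) and the projection property, $R(\psi\circ f)\le(1+\epsilon)R(\bar y)+\Gamma\sqrt{\mathcal E}$. Let $y'$ be an independent copy of $y$ given $x$. Convexity of $W(\cdot,y)$ and the triangle inequality for $W_p$ give $R(\bar y)\le\mathbb E\,W(y',y)\le2^pR^*$. ∎

## C Lower bounds for sketches

All three lower bounds use the following standard code.

**Lemma C.1.** *For $k\ge20$ there is a linear code $\mathcal C\subset\mathbb F_2^k$ with two properties. Every nonzero word of $\mathcal C^\perp$ has weight greater than $k/10$. A uniform word is at Hamming distance greater than $k/20$ from $\mathcal C$ with probability at least $1/2$.*

*Proof.* Let $\mathcal C^\perp$ be a maximal linear code with the first property. The balls of radius $k/10$ around its words cover $\mathbb F_2^k$. Hence $|\mathcal C|\le2^{H(0.1)k}$, where $H$ is the binary entropy. The second property follows from $H(0.1)+H(0.05)<0.76$. ∎

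In particular, any set of at most $k/10$ coordinates of a uniform word of $\mathcal C$ is uniformly distributed.

**Lemma C.2.** *Identify a subset of $\mathcal K$ with a finite abelian group $\mathcal G$. Let $(h_0,h_1,S)$ be random, where $h_0,h_1$ are probability measures on $\mathcal G$ and $S\subset\mathcal K$ has at most $s$ points. Suppose that the law of $(h_0,h_1)$ is translation invariant and that*
$$
\mathbb E\,|\langle h_1-h_0,\chi\rangle|^2\le\lambda\quad\text{for every character }\chi .
$$
*Suppose also that, for some $\tau>0$, we always have*
$$
\langle h_0,d(\cdot,S)^p\rangle\ge\alpha\big(\langle h_1,d(\cdot,S)^p\rangle+\tau\big).
$$
*Then every $(s,\alpha)$-sketch has $m+1\ge\tau^2/\lambda$.*

*Proof.* Identify measures with their densities relative to the uniform measure on $\mathcal G$. Let $P$ be the orthogonal projection onto the span of the constants and the rows of $A$ restricted to $\mathcal G$. Put $\xi=P(h_1-h_0)$. By translation invariance, distinct Fourier coefficients of $h_1-h_0$ are orthogonal as random variables. Therefore
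$$
\mathbb E\|\xi\|_2^2\le\lambda\sum_\chi\|P\chi\|_2^2\le\lambda(m+1).
$$

The function $\xi$ has mean zero, so its positive and negative parts have a common mass $t\le\|\xi\|_2$. The probability measures
$$
h=\frac{h_1+\xi_-}{1+t},\qquad h'=\frac{h_0+\xi_+}{1+t}
$$
satisfy $Ah=Ah'$. Let $y$ be the image of $h$ under a nearest-point map to $S$. Then $W(h,y)=\langle h,d(\cdot,S)^p\rangle$ and $W(h',y)\ge\langle h',d(\cdot,S)^p\rangle$. The sketch property gives
$$
\langle h_0,d(\cdot,S)^p\rangle\le\alpha\big(\langle h_1,d(\cdot,S)^p\rangle+t\big).
$$
Hence $\|\xi\|_2\ge\tau$ always. ∎

We use the following theorem.

**Theorem C.3 (Sherstov [15]).** *For every $\delta>0$ there is a width $w$ with the following property. For every $n$, some DNF formula $f:\{\pm1\}^n\to\{0,1\}$, with at most $w$ literals per term, requires degree $\Omega_\delta(n^{1-\delta})$ for pointwise polynomial approximation within $1/3$.*

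*Proof of Theorem 4.2.* Constants in this proof may depend on $\delta$. Let $n$ be large, let $k\ge20$, and take $f$ from Theorem C.3.

**Two indistinguishable laws.** Composition with a fixed univariate polynomial turns error $1/2-1/400$ into error $1/3$. So approximating $f$ within $1/2-1/400$ still requires degree at least $D_0=cn^{1-\delta}$. By linear programming duality, there is a signed measure of total mass one in absolute value that annihilates all polynomials of degree below $D_0$, and whose integral of $f$ is at least $1/2-1/400$. Doubling its negative and positive parts gives probability measures $\mu_0,\mu_1$. They agree on those polynomials and satisfy $\mu_i\{f\ne i\}\le1/200$.

Given $\gamma\in\mathbb F_2^k$, draw independent blocks $x_j\sim\mu_{\gamma_j}$. Let $\nu_1$ be the law of $x$ when $\gamma$ is uniform on $\mathcal C$. Let $\nu_0$ be its law when $\gamma$ is uniform on $\mathbb F_2^k$. A character of degree below $D=D_0k/10$ has degree at least $D_0$ in fewer than $k/10$ blocks. Its conditional expectation depends on $\gamma$ only through those blocks. So $\nu_0$ and $\nu_1$ agree on it.

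Write $b=(f(x_j))_{j\le k}$, and define
$$
M(x)=\max_{\gamma'\in\mathcal C}\sum_j\gamma'_j(2b_j-1)=|b|-\operatorname{dist}(b,\mathcal C).
$$
The mean of $|b|$ is the same under both laws, and $\mathbb E\operatorname{dist}(b,\gamma)\le k/200$. Lemma C.1 gives
$$
\mathbb E_{\nu_1}M-\mathbb E_{\nu_0}M\ge\frac{k}{40}-\frac{k}{100}=\frac{3k}{200}.
\tag{7}
$$

**Hiding the variables.** Let $\mathcal G=\{\pm1\}^N$ with $N=2nk$, and group the coordinates in pairs. Choose one coordinate at random from each pair to form a set $I$, and choose a uniform $\sigma\in\mathcal G$. Under $h_i$, let $(\sigma x)_I$ have law $\nu_i$, and let the remaining coordinates be independent and uniform.

A character distinguishes $h_0$ from $h_1$ only if it has degree at least $D$ and its support lies in $I$. The first hypothesis of Lemma C.2 thus holds with $\lambda=4\cdot2^{-D}$.

**Realizing $M$ by distances.** For a term of $f$ with $l$ literals, take the sum of its literals, read as $\pm1$, and subtract $l-1$. This affine function equals $1$ when the term is satisfied and is at most $-1$ otherwise. So $2f-1$ is the maximum of these functions and the constant $-1$. It follows that $M((\sigma x)_I)$ is a maximum of at most $(3n)^{wk}$ functions $\langle v,x\rangle+\beta$ with
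$$
v\in\{0,\pm1\}^N,\qquad |v|^2\le wk,\qquad \beta\in\mathbb Z,\qquad |\beta|\le wk .
$$

Let $\mathcal K$ consist of the unit vectors
$$
z_x=\frac{(x/\sqrt N,\ 1,\ 0)}{\sqrt2},\qquad
c_{v,\beta}=\frac{(v,\ \beta/\sqrt N,\ *)}{2w\sqrt k},
$$
for all $x\in\mathcal G$ and all $(v,\beta)$ in the displayed range. The entry $*$ is the nonnegative number that makes the norm one. Let $d$ be half the Euclidean distance. Then $\log(K\Phi)=O(nk)$.

Let $S$ consist of the points $c_{v,\beta}$ that occur in the maximum. With $\theta=1/(4w\sqrt n)$,
$$
d(z_x,S)^p=2^{-p/2}\big(1-\theta M((\sigma x)_I)/k\big)^{p/2}.
$$
Since $|M|\le k$, Taylor's formula and (7) give $\langle h_0-h_1,d(\cdot,S)^p\rangle\ge c\theta$ for large $n$.

Choose $n=\lfloor c\epsilon^{-2}\rfloor$ so that this difference is at least $3\epsilon$. Choose $k=\lfloor\log s/(w\log 3n)\rfloor$, which is at least $20$ by the assumption on $s$. Then $|S|\le s$, and Lemma C.2 applies with $\alpha=1+\epsilon$ and $\tau=\epsilon$. It gives $m+1\ge\epsilon^22^D/4$. Since $D\ge cn^{1-\delta}\log s/\log n$, we obtain $m\ge s^{\epsilon^{-2+3\delta}}$ for small $\epsilon$. Replace $\delta$ by $\delta/3$. ∎

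*Proof of Theorem 4.3.* Let $k=\lfloor\log_2s\rfloor$ and $\mathcal K=\mathcal G=\mathbb Z_Q^{nk}$, with $Q$ even. Embed $\mathcal G$ in $\ell_q$ by sending each coordinate $x$ to $(\cos(2\pi x/Q),\sin(2\pi x/Q))$. Split the coordinates into $k$ blocks of size $n$. Pick one coordinate at random from each block to form $I$, and pick a uniform $\sigma\in\mathcal G$.

For $\gamma\in\mathbb F_2^k$, let $\gamma_I$ be $\gamma$ placed on $I$, with zeros elsewhere. Let $h_i$ be the law of
$$
\sigma+(Q/2)\gamma_I+U ,
$$
where $U$ is uniform on $\{0,1\}^{nk}$. Here $\gamma$ is uniform on $\mathcal C$ for $i=1$ and on $\mathbb F_2^k$ for $i=0$. Put $S=\{\sigma+(Q/2)\gamma_I:\gamma\in\mathcal C\}$.

Adding $U$ moves a point by at most $\kappa=2\pi(nk)^{1/q}/Q$. So under $h_1$ the distance to $S$ is at most $\kappa$. Under $h_0$ it is at least $(k/20)^{1/q}-\kappa$ with probability at least $1/2$. Take $Q$ of order $n^{1/q}$, with a large constant depending on $\alpha$. After dividing the metric by $2(nk)^{1/q}$, the second hypothesis of Lemma C.2 holds with $\tau$ of order $n^{-p/q}$.

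Consider a character whose frequency $\omega$ has $t$ nonzero coordinates. Its mean on $U$ has squared modulus $\prod_i\cos^2(\pi\omega_i/Q)\le e^{-4t/Q^2}$. It distinguishes $h_0$ from $h_1$ only if $\omega|_I\bmod2$ is a nonzero word of $\mathcal C^\perp$, and then its mean under $h_0$ is zero. This requires at least $j=\lceil k/10\rceil$ chosen coordinates to be nonzero, which has probability at most $(t/n)^j/j!$. Since
$$
e^{-4t/Q^2}\frac{(t/n)^j}{j!}\le\Big(\frac{Q^2}{4n}\Big)^j ,
$$
we may take the right side as $\lambda$.

Fix $s$ and $\alpha$, and let $n\to\infty$. Then $\log K=n^{1+o(1)}$ and $\Phi\le K$. Lemma C.2 gives $m+1\ge n^{(1-2/q)k/10-2p/q-o(1)}$, which proves the claim when $s_q$ is large enough. ∎

## D Lower bound for convex surrogates

In this appendix, expectations and norms on $\mathcal G=\mathbb F_2^N$ refer to the uniform measure unless indicated otherwise. The first lemma finds a law that favors one prediction while preserving any small collection of moments.

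**Lemma D.1.** *Let $\varphi$ be a probability density on $\mathcal G$ whose nonconstant Fourier coefficients have modulus at most $\lambda$. Let $\ell\ge0$ satisfy $\mathbb E\varphi\ell\le\mathbb E\ell-\gamma$ with $\gamma>0$, and put $\eta=\gamma/(12\|\ell\|_\infty)$. Let $E$ be a space of functions that contains the constants and has dimension $n\le\eta\lambda^{-2/3}$. Then there are $x\in\mathcal G$ and a probability density $\rho$ such that*
$$
\rho-1\perp E,\qquad \mathbb E[\rho\,\ell(x+\cdot)]\le\mathbb E\ell-\gamma/4 .
$$

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, $E$ has a basis $f_1,\dots,f_n$ with $\|f_i\|_1=1$, and there are functions $f_i^*$ with $\|f_i^*\|_\infty\le1$ and $\mathbb Ef_if_j^*=\delta_{ij}$. The set $\Omega=\{\sum_i|f_i|\le n/\eta\}$ has measure at least $1-\eta$. Put $\varphi_x=\varphi(x+\cdot)$ and
$$
\zeta_x=\tfrac12(\varphi_x-1)\mathbf 1_\Omega,\qquad
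\xi_x=\sum_i\mathbb E[f_i\zeta_x]\,f_i^* .
$$
By Parseval's identity, $\mathbb E_x|\mathbb Ef_i\zeta_x|^2\le\lambda^2\|f_i\mathbf 1_\Omega\|_2^2\le\lambda^2n/\eta$. Hence $\mathbb E_x\|\xi_x\|_\infty\le\lambda n^{3/2}\eta^{-1/2}\le\eta$. Also $\mathbb E_x\|(\varphi_x-1)\mathbf 1_{\Omega^c}\|_1\le2\eta$.

Choose $x$ for which these two norms sum to at most $3\eta\le1/4$, and put $\rho=1+\zeta_x-\xi_x$. Since $\zeta_x\ge-1/2$, we have $\rho\ge0$. By construction $\rho-1\perp E$, so $\rho$ is a density. Finally,
$$
\mathbb E[\rho\,\ell(x+\cdot)]\le\mathbb E\ell-\gamma/2+3\eta\|\ell\|_\infty=\mathbb E\ell-\gamma/4 . \qquad∎
$$

**Lemma D.2.** *Let $\varphi,\ell,\gamma,\eta,\lambda$ be as above. Suppose that predictions $h_x\in\Delta$ and targets $y_v\in\Delta_s$, indexed by $\mathcal G$, satisfy*
$$
W(h_x,y_v)=\ell(x+v),\qquad \mathbb E_vW(h,y_v)\ge\mathbb E\ell\quad\text{for all }h\in\Delta .
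$$
*If $\epsilon<\eta$, then every $(1+\epsilon)$-calibrated convex surrogate has dimension $m>\eta\lambda^{-2/3}-2$.*

*Proof.* Suppose otherwise. For $t=1,2,\dots$, let $u_t$ minimize $\mathbb E_vL(u,y_v)+|u|^2/t$. There are subgradients $g_v\in\partial L(\cdot,y_v)(u_t)$ with $\mathbb E_vg_v=-2u_t/t$.

Apply Lemma D.1 to the span of the constants, the $m$ coordinates of $v\mapsto g_v$, and the function $v\mapsto W(\psi(u_t),y_v)$. We obtain a point $x_t$ and a density $\rho_t$. The mean of $g_v$ is unchanged under $\rho_t$, so $u_t$ also minimizes $\mathbb E_{v\sim\rho_t}L(u,y_v)+|u|^2/t$.

Pass to a subsequence on which $x_t=x$ and $\rho_t\to\rho$. The numbers $L(u_t,y_v)$ are bounded, because they are nonnegative and their mean is at most $\mathbb E_vL(0,y_v)$. It follows that $(u_t)$ is a minimizing sequence for the surrogate risk under $\rho$.

The Wasserstein risk of $\psi(u_t)$ under $\rho_t$ equals its risk under the uniform law, which is at least $\mathbb E\ell$. So its risk under $\rho$ is at least $\mathbb E\ell-o(1)$. But $h_x$ has risk at most $\mathbb E\ell-\gamma/4$ under $\rho$. This contradicts calibration. ∎

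*Proof of Theorem 5.2.* Let $T\equiv3\pmod8$ be large, let $Q=8\lceil\sqrt{T\log T}\rceil$, and let $k\ge T^2$. Take $\mathcal G=(\mathbb F_2^T)^k$ and the code $\mathcal C$ of Lemma C.1.

**The density.** For a block $v_j$ of Hamming weight $|v_j|$, define
$$
S_j=\frac{|v_j|}2-\frac{T-2}4,\qquad
t_j=\Big\lfloor\frac{|v_j|}2\Big\rfloor-\frac{T-3}4,\qquad
b_j=t_j\bmod2 .
$$
Then $t_j$ is an integer and $S_j=t_j\pm1/4$. Complementing $v_j$ flips $b_j$, so $b_j$ is a uniform bit. Also $(-1)^{b_j}=\operatorname{Re}[(1-i)\,i^{|v_j|}]$, whose Fourier coefficients have modulus at most $2^{(1-T)/2}$.

Let $\varphi$ be the density of the uniform law conditioned on $b\in\mathcal C$. Then $\varphi=\sum_{w\in\mathcal C^\perp}(-1)^{w\cdot b}$. The term indexed by $w$ involves only characters that are nontrivial exactly on the blocks in $\operatorname{supp}w$. So we may take $\lambda=2^{-(T-1)k/20}$. Under $\varphi$, any two blocks are independent and uniform.

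**The labels.** For $g\in\mathbb Z_Q$, let $\tau(g)=|g|_Q-Q/4$, where $|g|_Q$ is the cyclic distance to $0$. This function takes every integer value in $[-Q/4,Q/4]$, and $\tau(g)\equiv g\pmod2$. Let $\mathcal L$ be the subgroup $\{g\in\mathbb Z_Q^k:g\bmod2\in\mathcal C\}$, and define
$$
H(v,g)=\sum_j\big(2S_j\tau(g_j)-\tau(g_j)^2\big),\qquad M(v)=\max_{g\in\mathcal L}H(v,g).
$$

We write $H$ as an inner product. First, $S_j(x+v)=\frac12-\frac14\langle(-1)^{x_j},(-1)^{v_j}\rangle$ is an inner product of vectors of squared norm at most $T$. Second, $\tau(g-g')=-\frac14\langle e(g),e(g')\rangle$, where $e(g)\in\{\pm1\}^Q$ marks the half-circle starting at $g$. Tensor products, direct sums and padding therefore give unit vectors $\mathbf a_{x,g},\mathbf b_{v,g'}$ with
$$
\langle\mathbf a_{x,g},\mathbf b_{v,g'}\rangle=H(x+v,g-g')/Z,\qquad Z=kTQ .
$$

The labels are these vectors, for $x,v\in\mathcal G$ and $g,g'\in\mathcal L$, each given one extra coordinate of its own. That coordinate equals $\sqrt2$ for an $\mathbf a$-label and $\sqrt8$ for a $\mathbf b$-label. The squared distance between labels of different kinds is $12-2H/Z\le14$. Between distinct $\mathbf b$-labels it is at least $16$. We omit the rescaling of the diameter, which does not affect calibration.

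Let $h_x$ be uniform on $\{\mathbf a_{x,g}:g\in\mathcal L\}$, and let $y_v$ be uniform on $\{\mathbf b_{v,g}:g\in\mathcal L\}$. Put $\ell=(12-2M/Z)^{p/2}$. Each atom of $h_x$ is at cost $\ell(x+v)$ from the nearest atom of $y_v$. Translation by a maximizing element of $\mathcal L$ matches all the atoms at this cost, so $W(h_x,y_v)=\ell(x+v)$.

Moreover, every label $z$ satisfies $\mathbb E_v\,d(z,\operatorname{supp}y_v)^p\ge\mathbb E\ell$. For an $\mathbf a$-label this is an equality. For a $\mathbf b$-label the left side is at least $(1-2^{-Tk})16^{p/2}\ge14^{p/2}$. Hence $\mathbb E_vW(h,y_v)\ge\mathbb E\ell$ for all $h\in\Delta$.

**The gap.** Write $M=X-Y$, where
$$
X=\sum_j\big(S_j^2-\tfrac1{16}\big),\qquad
Y=\min_{g\in\mathcal L}\sum_j\big((S_j-\tau(g_j))^2-\tfrac1{16}\big).
$$
A summand of $Y$ is zero if $\tau(g_j)=t_j$, and is at least $1/2$ otherwise. For an upper bound, give $g$ the parities of a codeword nearest to $b$. Take $\tau(g_j)\in\{t_j,t_j+1\}$ when $|t_j|<Q/4$, and $\tau(g_j)\in\{0,1\}$ otherwise. This yields
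$$
\tfrac12\operatorname{dist}(b,\mathcal C)\le Y\le2\operatorname{dist}(b,\mathcal C)+T^2\,\#\{j:|t_j|\ge Q/4\}.
$$
By Hoeffding's inequality, $|t_j|\ge Q/4$ has probability at most $T^{-4}$. Therefore $\mathbb EY\ge k/80$ and $\mathbb E\varphi Y\le k/T^2$.

Under both the uniform law and $\varphi$, the second moment of $Y$ is $O(k^2)$. By pairwise independence, $X$ has the same mean under both laws, and its variance is $O(kT^2)=O(k^2)$. Expand $(12-2t)^{p/2}$ to first order at $t=\mathbb EX/Z\in[-1,1]$. For large $T$ this gives
$$
\mathbb E\ell-\mathbb E\varphi\ell\ \ge\ c\,\frac kZ-C\,\frac{k^2}{Z^2}\ \ge\ \frac c{TQ}=:\gamma .
$$

Choose $T$ as large as possible subject to $\eta=\gamma/(12\|\ell\|_\infty)>\epsilon$, using $\|\ell\|_\infty\le14^{p/2}$. Then $T=\epsilon^{-2/3+o(1)}$. Put $k=\lfloor\log s/\log Q\rfloor$, which is at least $T^2$ when $s\ge s_0(\epsilon)$. The targets have at most $Q^k\le s$ atoms. The aspect ratio is bounded and $\log K=O(Tk)$, so $\log(K\Phi)\le\epsilon^{-1}\log s$. For small $\epsilon$, Lemma D.2 gives
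$$
m>\epsilon\,2^{(T-1)k/30}-2\ \ge\ s^{\epsilon^{-2/3+\delta}} . \qquad∎
$$
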